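# A Short Convergence Proof for the Continuous Iteratively Reweighted Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Ye proved that every limit point of the continuous iteratively reweighted least squares algorithm (CIRLS) minimizes a smoothed REAPER objective, and they bounded its error for REAPER itself. We derive both conclusions from a lemma in one real variable and a single chain of inequalities, without their assumption that the data span the space. As supplements, we give an $O(1/k)$ rate and show that the whole sequence converges when the data do span the space.

## Keywords

Linear Models, Iteratively Reweighted Least Squares, Convex Relaxation, Huber Function

## 1. Introduction

A basic task in data analysis is to fit a subspace of dimension $d\in\{1,\dots,D-1\}$ to a finite data set $\chi\subset\mathbb R^D$. Principal component analysis minimizes the sum of the squared distances to the subspace, so a few outliers can spoil the fit. Unsquared distances are more robust, but the rank-$d$ orthoprojectors over which one minimizes do not form a convex set. Lerman, McCoy, Tropp and Zhang [1] replaced them by the compact convex set of symmetric matrices

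$$K=\{P:\ 0\preceq P\preceq I,\ \operatorname{tr}P=d\}$$

and obtained the REAPER problem

$$\min\sum_{x\in\chi}\|x-Px\|\quad\text{subject to}\quad P\in K, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. They solved it approximately by iteratively reweighted least squares (IRLS) with a fixed smoothing parameter $\delta>0$, assuming that $\chi$ is not contained in a union of two proper subspaces. Luo and Ye [2] introduced CIRLS, in which the parameter decreases to $\delta$, and assumed only that $\chi$ spans $\mathbb R^D$. Their proof bounds the Hessian of a quadratic surrogate from below, shows that the steps tend to zero, and passes to the limit in a matrix variational inequality. It then quotes the error bound from [1].

The shortest alternatives known to us come from majorization-minimization. Razaviyayn, Hong and Luo [3, Theorem 1] prove descent, show along a subsequence that a limit point minimizes its own surrogate, and match directional derivatives to obtain stationarity. Convexity then gives optimality. Mairal [4, Proposition 2.2], following Nesterov [5], compares the new iterate with the points of a segment leading to a minimizer. He requires the error of the surrogate to have a Lipschitz gradient, and finishes with a nonlinear recursion. Both results concern a fixed objective, as do the IRLS rates of Beck [6]. Decreasing parameters are treated in other settings in [7] [8] [9]. In particular, Kümmerle, Mayrink Verdun and Stöger [9] use the segment comparison for basis pursuit, with the same smoothing as here.

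We keep one idea from these works, the segment comparison of [4] [5] [9], and apply it directly to the numbers $\|x-Px\|$. The convergence proof then consists of expanding a square and taking an upper limit. It needs no descent property, no estimate of the steps, no stationarity condition and no derivative with respect to a matrix. Nothing in it is quoted from earlier work.

Section 2 recalls the algorithm, and Section 3 contains the complete proof of the theorem of Luo and Ye. Section 4 gives additional results, on which that proof does not depend. Section 5 concludes.

## 2. The CIRLS Algorithm

We use the update as written in [2, Equation (9)]. The theorem concerns the infinite sequence of iterates, so the stopping test is omitted.

**Algorithm 1** (CIRLS)

**Require:** a finite data set $\chi$ and parameters $\delta>0$, $0<\eta<1$.

Choose $P^{(0)}\in K$. For $k=0,1,2,\dots$, set

$$\delta_k=\delta+\eta^k,\qquad \omega_{k,x}=\frac1{\max\{\delta_k,\|x-P^{(k)}x\|\}},$$

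and choose

$$P^{(k+1)}\in\underset{P\in K}{\arg\min}\sum_{x\in\chi}\omega_{k,x}\|x-Px\|^2. \tag{2}$$

In [2] the first iterate is computed with unit weights. We allow any starting point and any choice of minimizer in (2).

For $\tau,r\ge0$, define the Huber function and the corresponding objective by

$$h_\tau(r)=\begin{cases}r,&r\ge\tau,\\[2pt] \dfrac12\left(\dfrac{r^2}{\tau}+\tau\right),&r<\tau,\end{cases}\qquad\quad F_\tau(P)=\sum_{x\in\chi}h_\tau(\|x-Px\|).$$

Thus $F_0$ is the objective of (1), and $F_\delta$ is the objective of problem (6) in [2].

## 3. Convergence of CIRLS Algorithm

We begin with two standard properties of the Huber function.

**Lemma 1** *Let $\tau>0$, $a,b\ge0$ and $\omega=1/\max\{\tau,a\}$. Then*

$$\omega a(b-a)\ \le\ h_\tau(b)-h_\tau(a)\ \le\ \tfrac12\omega(b^2-a^2). \tag{3}$$

*Moreover, for $0\le\sigma\le\tau$,*

$$0\le h_\tau-h_\sigma\le\tfrac12(\tau-\sigma). \tag{4}$$

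**Proof.** The derivative $h_\tau'(r)=r/\max\{\tau,r\}$ is nondecreasing, and $h_\tau'(r)/r$ is nonincreasing. Hence $\omega a\le h_\tau'(r)\le\omega r$ for $r\ge a$, and both inequalities are reversed for $r\le a$. Integrating from $a$ to $b$ gives (3). Since $h_\tau'\le h_\sigma'$ on $(0,\infty)$, the difference $h_\tau-h_\sigma$ is nonincreasing. It equals $(\tau-\sigma)/2$ at $r=0$ and vanishes for $r\ge\tau$, which gives (4). ∎

The following statement contains [2, Theorem 1], with the hypothesis $\operatorname{span}\chi=\mathbb R^D$ removed.

**Theorem 1** *For every finite data set $\chi$, the iterates of Algorithm 1 satisfy $F_\delta(P^{(k)})\to\min_K F_\delta$. Every limit point $P_\delta$ of the iterates minimizes $F_\delta$ on $K$ and satisfies*

$$\sum_{x\in\chi}\|x-P_\delta x\|-\sum_{x\in\chi}\|x-P_\star x\|\le\tfrac12\delta|\chi|, \tag{5}$$

*where $P_\star$ is any optimal point of (1).*

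**Proof.** Fix $P\in K$ and $0<t\le1$, and let $C=\sum_x\|x\|^2/(2\delta)$. Inside sums over $x\in\chi$, write

$$a=\|x-P^{(k)}x\|,\qquad b=\|x-Px\|,\qquad c=\|x-P^{(k+1)}x\|,\qquad \omega=\omega_{k,x}.$$

The matrix $(1-t)P^{(k)}+tP$ is a competitor in (2). By the triangle inequality, its residual at $x$ has norm at most $a+t(b-a)$. Therefore

$$\begin{aligned}
F_{\delta_k}(P^{(k+1)})-F_{\delta_k}(P^{(k)})
&\le\tfrac12\sum_x\omega\,(c^2-a^2)\\
&\le\tfrac12\sum_x\omega\,\big((a+t(b-a))^2-a^2\big)\\
&=t\sum_x\omega a(b-a)+\tfrac12t^2\sum_x\omega(b-a)^2\\
&\le t\big(F_{\delta_k}(P)-F_{\delta_k}(P^{(k)})\big)+Ct^2.
\end{aligned} \tag{6}$$

The first line is the right half of (3). The last line uses the left half, together with $\omega\le1/\delta$ and $a,b\in[0,\|x\|]$.

Let $L=\limsup_k F_\delta(P^{(k)})$, which is finite because $K$ is compact. By (4), $F_{\delta_k}\to F_\delta$ uniformly. Adding $F_{\delta_k}(P^{(k)})$ to both sides of (6) and taking upper limits gives

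$$L\le(1-t)L+tF_\delta(P)+Ct^2,\qquad\text{that is,}\qquad L\le F_\delta(P)+Ct.$$

Since $t$ and $P$ are arbitrary, $F_\delta(P^{(k)})\to\min_K F_\delta$. By continuity, every limit point $P_\delta$ is a minimizer. Finally, (4) with $\sigma=0$ gives

$$F_0(P_\delta)\le F_\delta(P_\delta)\le F_\delta(P_\star)\le F_0(P_\star)+\tfrac12\delta|\chi|,$$

which is (5). ∎

The only properties of the smoothing parameters used here are $\delta_k\ge\delta$ and $\delta_k\to\delta$.

## 4. Further Results and Examples

The familiar Frank–Wolfe choice $t=2/(k+2)$ turns (6) into a rate.

**Corollary 1** *With $C$ as above, for every $n\ge1$,*

$$F_\delta(P^{(n)})-\min_KF_\delta\le\frac{4C}{n+1}+\frac{|\chi|}{(1-\eta)^2\,n(n+1)}.$$

**Proof.** Put $E_k=F_{\delta_k}(P^{(k)})-\min_KF_\delta$. By (4), it suffices to bound $E_n$. Taking $P$ to be a minimizer of $F_\delta$ in (6) and using (4), we get

$$E_{k+1}\le(1-t)E_k+\tfrac12t|\chi|\eta^k+Ct^2.$$

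For $t=2/(k+2)$ this implies

$$(k+1)(k+2)E_{k+1}\le k(k+1)E_k+|\chi|(k+1)\eta^k+4C.$$

Now sum over $0\le k<n$. ∎

Luo and Ye also announce convergence of the whole sequence, although their theorem and its proof concern limit points. This does not follow from Theorem 1 alone, because spanning data can have many minimizers.

**Example 1** Let $\chi=\{e_1,e_2\}$ be the standard basis of $\mathbb R^2$, with $d=1$ and $\delta<1/2$. On $K$ we have $F_\delta(P)\ge F_0(P)\ge\operatorname{tr}(I-P)=1$. Equality holds at every $P=\operatorname{diag}(p,1-p)$ with $\delta\le p\le1-\delta$.

The announced statement is nevertheless true. We prove it with a logarithmic potential, of the kind used for entropy-like proximal methods [10] and for damped IRLS [11]. The summation of squared steps at the start of the proof follows [2] [7].

**Theorem 2** *If $\operatorname{span}\chi=\mathbb R^D$, then the whole sequence $P^{(k)}$ converges to a minimizer of $F_\delta$ on $K$.*

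**Proof.** Fix a limit point $P_\delta$, which is a minimizer by Theorem 1. Keep $a$ and $c$ as before, and write

$$b=\|x-P_\delta x\|,\qquad s=\max\{\delta_k,a\},\qquad s'=\max\{\delta_{k+1},c\}.$$

Thus $s=1/\omega_{k,x}$ and $s'=1/\omega_{k+1,x}$. These numbers lie in a fixed compact subinterval of $[\delta,\infty)$.

First, compare $P^{(k+1)}$ with $(1-t)P^{(k+1)}+tP$ in (2). Expanding the square as in (6), dividing by $t$ and letting $t\to0$, we find

$$\sum_x\frac{c\,(c-\|x-Px\|)}{s}\le0\qquad(P\in K). \tag{7}$$

Take $P=P^{(k)}$ and use $(a-c)^2=a^2-c^2+2c(c-a)$. With (3) and (4), this gives

$$\sum_x\frac{(a-c)^2}{s}\le\sum_x\frac{a^2-c^2}{s}\le2\big(F_{\delta_k}(P^{(k)})-F_{\delta_{k+1}}(P^{(k+1)})\big).$$

The right side telescopes, and $|s'-s|\le|a-c|+\eta^k$. Hence

$$\sum_k\sum_x(s'-s)^2<\infty. \tag{8}$$

Next, let $h=h_{\delta_{k+1}}$. By (3), $h(c)-h(b)\le c(c-b)/s'$. Also $h(c)-h(b)\le s'-b$, because $h(c)\le s'$ and $h(b)\ge b$. If $c\ge\delta_{k+1}$, these two bounds coincide. Otherwise $s'=\delta_{k+1}\le s$. In either case we may combine them with coefficients $s'/s$ and $1-s'/s$:

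$$h(c)-h(b)\le\frac{c(c-b)}s-\frac{(s'-b)(s'-s)}s.$$

By (4) and the optimality of $P_\delta$, the sum of the left sides over $x$ is at least $-\frac12|\chi|\eta^{k+1}$. Applying (7) with $P=P_\delta$, we obtain

$$\sum_x\frac{(s'-b)(s'-s)}s\le\tfrac12|\chi|\eta^{k+1}. \tag{9}$$

Now put $V_k=\sum_x(s-b\log s)$. Since $u\mapsto u-b\log u$ is convex,

$$V_{k+1}-V_k\le\sum_x\frac{(s'-b)(s'-s)}{s'}=\sum_x\frac{(s'-b)(s'-s)}{s}+\sum_x\frac{b-s'}{ss'}\,(s'-s)^2.$$

By (8) and (9), the positive parts of these increments are summable. Since $V_k$ is bounded, it converges.

Along a subsequence on which $P^{(k)}\to P_\delta$, we have $s\to\sigma_x:=\max\{\delta,b\}$. This is the unique minimizer of $u-b\log u$ on $[\delta,\infty)$. So the limit of $V_k$ is the sum of the minima of its terms, and each term tends to its minimum along the whole sequence. Thus $\omega_{k,x}\to1/\sigma_x$ for every $x$.

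Passing to the limit in (2), every limit point of the iterates minimizes $\sum_x\|x-Px\|^2/\sigma_x$ on $K$. This function is strictly convex because $\chi$ spans $\mathbb R^D$. Hence there is only one limit point, and the sequence converges by compactness. ∎

The spanning assumption cannot be removed from Theorem 2.

**Example 2** Let $\chi=\{e_1\}\subset\mathbb R^3$ and $d=2$. Both $\operatorname{diag}(1,1,0)$ and $\operatorname{diag}(1,0,1)$ have zero residual, so the iterates may alternate between them.

## 5. Conclusion

The theorem of Luo and Ye follows, for arbitrary data, from the scalar bounds (3) and (4) and the comparison (6). The same comparison gives an $O(1/k)$ rate. The spanning assumption is needed only for convergence of the matrices themselves, which holds even when the minimizer is not unique.

## References

[1] Lerman, G., McCoy, M.B., Tropp, J.A. and Zhang, T. (2015) Robust Computation of Linear Models by Convex Relaxation. *Foundations of Computational Mathematics*, **15**, 363-410.

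[2] Luo, X. and Ye, W.Z. (2019) Continuous Iteratively Reweighted Least Squares Algorithm for Solving Linear Models by Convex Relaxation. *Advances in Pure Mathematics*, **9**, 523-533.

[3] Razaviyayn, M., Hong, M. and Luo, Z.-Q. (2013) A Unified Convergence Analysis of Block Successive Minimization Methods for Nonsmooth Optimization. *SIAM Journal on Optimization*, **23**, 1126-1153. arXiv:1209.2385.

[4] Mairal, J. (2013) Optimization with First-Order Surrogate Functions. *Proceedings of the 30th International Conference on Machine Learning*. arXiv:1305.3120.

[5] Nesterov, Y. (2013) Gradient Methods for Minimizing Composite Functions. *Mathematical Programming*, **140**, 125-161.

[6] Beck, A. (2015) On the Convergence of Alternating Minimization for Convex Programming with Applications to Iteratively Reweighted Least Squares and Decomposition Schemes. *SIAM Journal on Optimization*, **25**, 185-209.

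[7] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C.S. (2010) Iteratively Reweighted Least Squares Minimization for Sparse Recovery. *Communications on Pure and Applied Mathematics*, **63**, 1-38.

[8] Peng, L., Kümmerle, C. and Vidal, R. (2023) On the Convergence of IRLS and Its Variants in Outlier-Robust Estimation. *IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 17808-17818.

[9] Kümmerle, C., Mayrink Verdun, C. and Stöger, D. (2021) Iteratively Reweighted Least Squares for Basis Pursuit with Global Linear Convergence Rate. *Advances in Neural Information Processing Systems*, **34**. arXiv:2012.12250.

[10] Iusem, A.N., Svaiter, B.F. and Teboulle, M. (1994) Entropy-Like Proximal Methods in Convex Programming. *Mathematics of Operations Research*, **19**, 790-814.

[11] Straszak, D. and Vishnoi, N.K. (2016) IRLS and Slime Mold: Equivalence and Convergence. arXiv:1601.02712.
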